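# Essential Uniqueness of Order-Specified Quaternion CP Decomposition: A Short Proof and a Sharp Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The order-specified quaternion CP decomposition (OS-QCP) of Miao, Tang, Ng, Han, and Kou expresses a third-order quaternion tensor as a sum of products of three quaternion factors, multiplied in a fixed order. Their uniqueness theorem states that an $R$-term decomposition is essentially unique if one slice along the middle mode has rank $R$ and the $R$ ratios between the middle-factor entries of a second slice and of that slice have pairwise distinct real parts. We give a short, self-contained proof of this theorem for all six multiplication orders. It expands one basis in another and uses only a dimension count and the identity $\operatorname{Re}(pq)=\operatorname{Re}(qp)$. No matrix is inverted or diagonalized, and no complex representation is used. The same argument gives a sharp condition. If the first factor columns are right independent, the last factor columns are left independent, and the middle columns are nonzero, then the decomposition is essentially unique exactly when no middle column is a two-sided scalar multiple of another.

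**Keywords** Quaternion tensor · CP decomposition · multiplication order · essential uniqueness

## 1 Introduction

The CANDECOMP/PARAFAC (CP) decomposition writes a multiway array as a sum of rank-one terms [1]. Unlike the terms of a matrix factorization, these terms are often determined by the data. The basic result of this kind goes back to Jennrich and Harshman [2,3]. Over a field, a third-order decomposition is essentially unique if two factor matrices have independent columns and the third has pairwise independent columns. The usual proof diagonalizes quotients of slices [3,4], and a concise version is given by Rhodes [5, Lemma 1 and Corollary 2]. A second approach looks for the rank-one matrices in the span of the slices. It underlies the criteria of Jiang and Sidiropoulos [6] and De Lathauwer [7], and is also used in [8]. Koiran and Oliveira [9, Appendix B] give a proof by rank arguments.

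For quaternion tensors, the position of each factor in the product matters. Flamant et al. [10] keep the middle factor real, and derive uniqueness conditions from complex block term decompositions. Miao et al. [11] allow three quaternion factors in a prescribed order, and call the resulting model OS-QCP. Their main structural result [11, Theorem 1] is a sufficient condition for its essential uniqueness, expressed through two slices.

The arguments over a field do not carry over word for word. Transposition does not reverse quaternion matrix products, and the eigenvectors of a nonreal right eigenvalue do not form a quaternion subspace. Moreover, the coefficients in a combination of slices cannot be moved past the middle factor. This paper follows the second approach and works with right spans only, so that none of these issues has to be addressed.

Our contributions are the following.

- We prove the uniqueness theorem of [11] under its original hypotheses, namely one slice of rank $R$ and distinct real parts of the ratios, for every multiplication order. One scalar identity identifies the first and middle factors together. The last factor then consists of coordinates in a basis.
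- For a right independent first factor, a left independent last factor, and nonzero middle columns, we obtain a necessary and sufficient condition for essential uniqueness. An example shows that it applies in cases where the two-slice condition fails.

The idea of treating a decomposition as a basis of the span of the slices is not new; we take it from [6–8]. The proof in [11] is placed in supplementary material that was not available to us. Our comparison of proofs is therefore with the published arguments cited above.

Section 2 fixes the notation and records two elementary facts. Section 3 contains the definitions, the short proof, and the sharp condition. Section 4 gives concluding remarks.

## 2 Notation and Preliminaries

Table 1 lists the recurring symbols. Nearly all quantities are quaternion-valued, so we omit the dots that mark them in [11].

**Table 1.** Recurring symbols.

| Notation | Description |
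|---|---|
| $\mathbb H$ | quaternions, with imaginary units $\mathbf i,\mathbf j,\mathbf k$ |
| $\pi$, $R_\pi$ | multiplication order and OS-QCP rank under that order |
| $\mathbf a_r,\mathbf d_r,\mathbf c_r$ | first, middle, and last factor columns of component $r$ |
| $\mathbf M_t$, $\mathbf S_k$ | slices with the middle index fixed and with the last index fixed |
| $W$ | right span of the slices $\mathbf S_k$ |

The real part of $q=q_0+q_1\mathbf i+q_2\mathbf j+q_3\mathbf k$ is $\operatorname{Re}q=q_0$. Quaternion vectors or matrices of a given size form a right vector space over $\mathbb H$. Unless stated otherwise, *span*, *independent*, *basis*, and *dimension* refer to combinations $\sum_r g_rw_r$ with the scalars on the right. Vectors $g_r$ are *left independent* if $\sum_r w_rg_r=0$ forces all $w_r=0$. As usual, $\operatorname{rank}_{\mathbb H}$ of a matrix is the dimension of the span of its columns [12].

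Both parts of the following lemma are standard.

**Lemma 1 (Dimension count and real parts).**

(a) *If a subspace $V$ of dimension at least $R$ lies in the span of $g_1,\dots,g_R$, then $g_1,\dots,g_R$ form a basis of $V$.*

(b) *If $q,w\in\mathbb H$ and $w\neq0$, then $\operatorname{Re}(w^{-1}qw)=\operatorname{Re}q$.*

*Proof.* (a) The span of $R$ vectors has dimension at most $R$, with equality only if they are independent. Here equality must hold, and the span must be $V$.

(b) The expression $\operatorname{Re}(pq)=p_0q_0-p_1q_1-p_2q_2-p_3q_3$ is symmetric in $p$ and $q$. Apply this symmetry to the pair $w^{-1}$, $qw$. ∎

## 3 Essential Uniqueness of Order-Specified Quaternion CP Decomposition

We first recall the model in a form that covers all six orders, and then prove the two uniqueness results.

### 3.1 OS-QCP Decomposition and Its Slices

Fix a nonzero third-order quaternion tensor $\mathcal X$ and an order $\pi\in S_3$. Let $i$, $t$, and $k$ index the modes whose factors stand first, in the middle, and last in the product. Write $x_{itk}$ for the corresponding entry of $\mathcal X$. For instance, if $\pi=213$, then $x_{itk}$ is the entry in position $(t,i,k)$. This only renames the indices and does not reorder any product.

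**Definition 1 (OS-QCP decomposition [11]).** An *$R$-term representation* of $\mathcal X$ under order $\pi$ is an identity

$$
x_{itk}=\sum_{r=1}^R a_{ir}\,d_{tr}\,c_{kr}\qquad\text{for all } i,t,k, \tag{1}
$$

with quaternion factor columns $\mathbf a_r=(a_{ir})_i$, $\mathbf d_r=(d_{tr})_t$, and $\mathbf c_r=(c_{kr})_k$. The least possible $R$ is denoted by $R_\pi$. A representation with $R_\pi$ terms is an *OS-QCP decomposition*.

**Definition 2 (Essential uniqueness [11]).** Two $R$-term representations are *equivalent* if, after renumbering the components of one of them,

$$
\mathbf a'_r=\mathbf a_ru_r,\qquad \mathbf d'_r=u_r^{-1}\mathbf d_rv_r,\qquad \mathbf c'_r=v_r^{-1}\mathbf c_r \tag{2}
$$

for nonzero quaternions $u_r,v_r$. This is an equivalence relation. A decomposition is *essentially unique* if every $R_\pi$-term representation under order $\pi$ is equivalent to it.

We use the two families of slices

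$$
\mathbf M_t=[x_{itk}]_{i,k},\qquad \mathbf S_k=[x_{itk}]_{i,t}.
$$

Let $W$ be the span of the matrices $\mathbf S_k$. It depends only on $\mathcal X$ and $\pi$. In terms of the matrices $\mathbf G_r=[a_{ir}d_{tr}]_{i,t}$, identity (1) reads

$$
\mathbf S_k=\sum_{r=1}^R\mathbf G_r\,c_{kr}. \tag{3}
$$

### 3.2 A Short Proof of the Sufficient Condition

**Theorem 1 (Two-slice condition; [11, Theorem 1]).** *Let (1) be an OS-QCP decomposition of $\mathcal X\neq0$ under any order $\pi$, so that $R=R_\pi$. Suppose that $\operatorname{rank}_{\mathbb H}\mathbf M_{t_0}=R$ for some $t_0$. Then every $d_{t_0r}$ is nonzero. If, for some $t_1$, the numbers*

$$
\operatorname{Re}\bigl(d_{t_1r}\,d_{t_0r}^{-1}\bigr),\qquad r=1,\dots,R,
$$

*are pairwise distinct, then the decomposition is essentially unique.*

*Proof.* The columns of $\mathbf M_{t_0}$ lie in the span of the $R$ vectors $\mathbf a_rd_{t_0r}$, so these vectors are independent by Lemma 1(a). In particular $d_{t_0r}\ne0$. After scaling with $u_r=1$ and $v_r=d_{t_0r}^{-1}$, we may assume that $d_{t_0r}=1$. The $\mathbf a_r$ are then independent, and the numbers $\operatorname{Re}d_{t_1r}$ are distinct.

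The columns of $\mathbf M_{t_0}$ are also the $t_0$th columns of the $\mathbf S_k$, so $\dim W\ge R$. By (3) and Lemma 1(a), the $\mathbf G_r$ form a basis of $W$. The same rank argument applies to any second $R$-term representation, marked by primes. Thus we may assume that $d'_{t_0s}=1$ for all $s$, and the $\mathbf G'_s$ also form a basis of $W$.

Fix $s$ and expand $\mathbf G'_s=\sum_r\mathbf G_rw_r$. Column $t_0$ of this equation is $\mathbf a'_s=\sum_r\mathbf a_rw_r$. Column $t$ therefore gives

$$
\sum_r\mathbf a_r\,d_{tr}w_r=\mathbf a'_s\,d'_{ts}=\sum_r\mathbf a_r\,w_rd'_{ts},
$$

and independence of the $\mathbf a_r$ yields

$$
d_{tr}\,w_r=w_r\,d'_{ts}\qquad\text{for all } t,r. \tag{4}
$$

If $w_r\ne0$, then $\operatorname{Re}d_{t_1r}=\operatorname{Re}d'_{t_1s}$ by (4) and Lemma 1(b). This can hold for only one $r$. Since $\mathbf G'_s\neq0$, exactly one $w_r$ is nonzero, and for this $r$,

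$$
\mathbf G'_s=\mathbf G_rw_r,\qquad \mathbf a'_s=\mathbf a_rw_r,\qquad \mathbf d'_s=w_r^{-1}\mathbf d_rw_r .
$$

Different $s$ give different $r$, because the $\mathbf G'_s$ are independent. Hence the two bases agree up to order and nonzero right multiples. By (3), $c_{kr}$ and $c'_{ks}$ are coordinates of $\mathbf S_k$ in these bases, so $\mathbf c'_s=w_r^{-1}\mathbf c_r$ for each matched pair. This is (2) with $u_r=v_r=w_r$. ∎

**Remark 1 (Comparison with the spectral proof).** The proof over a field in [5] has five steps:

1. It reduces both outer factor matrices to identity matrices.
2. It multiplies the slices by the inverse of a nonsingular combination of them.
3. It compares simultaneous eigenspaces to identify one outer factor.
4. It repeats the comparison on the transposes to identify the other.
5. It equates eigenvalues to identify the third factor.

The scalar identity (4) is all that remains here of the similarity between two diagonalizations. It identifies two factors at once and is applied on one side only. The proof needs no matrix inverse, no theory of quaternion eigenvalues, and not even the equality of row and column rank.

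### 3.3 A Sharp Condition for Independent Outer Factors

Identity (4) holds for every $t$, although the real parts were compared only at $t_1$. Using the whole middle column gives an exact criterion, and the slice of rank $R$ is no longer needed. Write $\mathbf d\sim\mathbf e$ if $\mathbf e=p\,\mathbf d\,q$ for some nonzero $p,q\in\mathbb H$. This is an equivalence relation.

**Theorem 2 (Necessary and sufficient condition).** *In an $R$-term representation (1), let the $\mathbf a_r$ be right independent, the $\mathbf c_r$ left independent, and the $\mathbf d_r$ nonzero. Then $R_\pi=R$. The decomposition is essentially unique if and only if $\mathbf d_r\not\sim\mathbf d_s$ for all $r\neq s$.*

*Proof.* If $\sum_r\mathbf G_rw_r=0$, then independence of the $\mathbf a_r$ gives $\mathbf d_rw_r=0$, so every $w_r$ vanishes. Thus the $\mathbf G_r$ are independent.

The vectors $(c_{k1},\dots,c_{kR})^T$ span $\mathbb H^R$. Otherwise a nonzero functional $y\mapsto\sum_r\lambda_ry_r$ would vanish on all of them, giving $\sum_r\lambda_r\mathbf c_r=0$. By (3), the $\mathbf G_r$ therefore form a basis of $W$. Applying (3) to other representations shows that none has fewer than $R$ terms. By Lemma 1(a), the matrices $\mathbf G'_s$ of any $R$-term representation also form a basis of $W$.

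Suppose that no two middle columns are related by $\sim$. Fix $s$ and expand $\mathbf G'_s=\sum_r\mathbf G_rw_r$, that is,

$$
\mathbf a'_sd'_{ts}=\sum_r\mathbf a_rd_{tr}w_r\qquad\text{for all } t.
$$

Some $d'_{ts}$ is nonzero, so $\mathbf a'_s=\sum_r\mathbf a_rz_r$ for suitable $z_r\in\mathbb H$. Comparing coefficients gives

$$
\mathbf d_r\,w_r=z_r\,\mathbf d'_s\qquad\text{for all } r. \tag{5}
$$

Both middle columns in (5) are nonzero. Hence $w_r\ne0$ exactly when $z_r\ne0$, and in that case $\mathbf d_r\sim\mathbf d'_s$. It follows that exactly one $w_r$ is nonzero, and for this $r$,

$$
\mathbf G'_s=\mathbf G_rw_r,\qquad \mathbf a'_s=\mathbf a_rz_r,\qquad \mathbf d'_s=z_r^{-1}\mathbf d_rw_r .
$$

Independence of the $\mathbf G'_s$ makes $s\mapsto r$ a permutation, and comparing coordinates in (3) gives $\mathbf c'_s=w_r^{-1}\mathbf c_r$. This is (2) with $u_r=z_r$ and $v_r=w_r$.

Conversely, suppose that $\mathbf d_1\sim\mathbf d_2$. After a scaling (2), we may assume that $\mathbf d_1=\mathbf d_2$. Replacing $\mathbf a_1$ by $\mathbf a_1+\mathbf a_2$ and $\mathbf c_2$ by $\mathbf c_2-\mathbf c_1$ then leaves (1) unchanged. The vector $\mathbf a_1+\mathbf a_2$ is not a right multiple of any $\mathbf a_r$, so the new decomposition is not equivalent to the original one. ∎

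**Remark 2 (Other coefficient rings).** Real parts play no role in Theorem 2, and its proof is valid over any division ring. Over a field, $\sim$ means proportionality, and the statement is the classical theorem of Jennrich and Harshman together with its known converse; see [9, Theorem 1.1 and Proposition 2.5].

The next example satisfies the condition of Theorem 2 but not that of Theorem 1.

**Example 1 (Uniqueness that needs four slices).** Let $R=2$. Take $\mathbf a_1,\mathbf a_2$ and $\mathbf c_1,\mathbf c_2$ to be the standard basis of $\mathbb H^2$, and set

$$
\mathbf d_1=(1,\mathbf i,\mathbf j,\mathbf k)^T,\qquad \mathbf d_2=(1,\mathbf i,\mathbf j,-\mathbf k)^T .
$$

The two real parts in Theorem 1 both equal $1$ if $t_0=t_1$, and both equal $0$ otherwise. That theorem therefore does not apply.

Suppose that $\mathbf d_2=p\,\mathbf d_1q$. The first entry gives $q=p^{-1}$. The next two entries show that $p$ commutes with $\mathbf i$ and $\mathbf j$, and hence with $\mathbf k$. This contradicts the fourth entry. By Theorem 2, the decomposition is essentially unique.

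All four slices $\mathbf M_t$ are needed. If entry $1$, $2$, $3$, or $4$ is deleted from both middle columns, then $\mathbf d_2=p\,\mathbf d_1q$ holds with $(p,q)=(\mathbf k,\mathbf k)$, $(\mathbf j,-\mathbf j)$, $(\mathbf i,-\mathbf i)$, or $(1,1)$, respectively. By Theorem 2, uniqueness fails in each case.

## 4 Conclusion

We proved the two-slice uniqueness theorem for OS-QCP, for every multiplication order, by comparing two bases of the span of the slices. A dimension count produces the bases, and identity (4) together with the distinct real parts shows that they agree up to order and scaling. For a right independent first factor, a left independent last factor, and nonzero middle columns, the same comparison characterizes essential uniqueness. Decompositions with dependent outer factors, and the order-ensemble model of [11], are not covered by these results.
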